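# A limit law for nondominated lists in derivative-free multiobjective optimization with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective implicit filtering and related methods keep a list of the nondominated values seen so far. We determine the behaviour of this list when $m\ge2$ continuous objectives on a box are observed with independent Gaussian errors of fixed variance, and the observations are stored without averaging. For every problem and every adaptive choice of the trial points, the number of nondominated values among the first $N$ is almost surely asymptotic to $(\log N)^{m-1}/(m-1)!$, and their directions have a universal limit distribution. If no region is sampled too rarely, the list asymptotically reproduces the weighted-sum method, with weights drawn from this distribution. For arbitrary sampling, its limits are optimal transport plans. Finally, the front version of implicit filtering, run indefinitely with cyclic selection, converges almost surely to a set of box dimension zero, each point of which minimizes a weighted sum over that set.

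**Keywords:** Multiobjective optimization, implicit filtering, noisy functions, Pareto records

**AMS subject classification:** 90C29, 90C56, 60G70

## 1 Introduction

When objectives conflict, a solver is often asked for a whole set of trade-offs. Two ways of producing such a set are in common use:

- weighted-sum methods, which minimize nonnegative combinations of the objectives and miss the nonconvex parts of the Pareto front;
- list-based methods, which retain the nondominated values found so far and, with exact values, have no such limitation.

We consider the problem
$$\min\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t.}\quad x\in\mathcal F=\prod_{i=1}^n[l_i,u_i],\tag{1}$$
where $m\ge2$, $l_i<u_i$ and $F$ is continuous. An evaluation at $x$ returns
$$\tilde F(x)=F(x)+(\sigma_1\xi_1,\dots,\sigma_m\xi_m)^\top.\tag{2}$$
The $\sigma_i>0$ are fixed, and the $\xi_i$ are independent standard normal variables, drawn afresh at each call.

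Cocchi, Liuzzi, Papini and Sciandrone [3] introduced the list-based implicit filtering algorithm MOIF$_{\rm front}$. They compared it with Direct MultiSearch (DMS) [4] under additive Gaussian noise, measuring how far the noise-free values of the listed points are from the front [3, Section 6.4]. Their convergence theory concerns exact values and a single iterate. We ask what the list converges to under (2).

For one objective, pure random search that keeps the best observation remains consistent under Gaussian noise; see [6] and the references therein. For several objectives, the corruption of lists by lucky observations has motivated resampling schemes such as [8], while [7] analyzes a list without resampling on a discrete benchmark with bounded noise.

If $F$ is constant, the list consists of the minima of an i.i.d. sample. Its expected size is then asymptotic to $(\log N)^{m-1}/(m-1)!$ [2], and a central limit theorem holds [1]. Pathwise results are given in [9], including an almost sure lower bound of order $\log N/\log\log N$ for $m=2$. For arbitrary points fixed in advance and then perturbed by Gaussian noise, the analysis of [5] bounds the expected size by $O((\log N)^{3m/2-1})$. We know of no earlier limit law for adaptively chosen points, or for the noise-free values of the list.

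We prove the following almost sure results under (2).

- For every adaptive method, the number of nondominated observations is asymptotic to $(\log N)^{m-1}/(m-1)!$, and their directions have an explicit limit law $\omega$ (Theorem 1).
- If every open region receives at least a fraction $e^{-o(\sqrt{\log N})}$ of the evaluations, the noise-free values are asymptotically distributed as the solutions of weighted-sum problems whose weights have law $\omega$ (Theorem 2).
- With no assumption on the sampling, directions and noise-free values are asymptotically coupled by optimal transport (Theorem 3).
- MOIF$_{\rm front}$, with cyclic selection and no stopping rule, converges to a set of box dimension zero whose points minimize weighted sums over that set (Theorem 4).

Section 2 contains definitions and basic estimates. Theorem 1 is proved in Section 3, Theorems 2 and 3 in Section 4, and Theorem 4 in Section 5. Section 6 discusses the scope of the results, and the Appendix proves two probabilistic estimates.

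For vectors, $y\leqq y'$ and $y<y'$ are meant componentwise, and $y$ *dominates* $y'$ if $y\leqq y'$ and $y\ne y'$. We write $y_+,y_-$ for the positive and negative parts, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $|z|=\mathbf 1^\top z$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Finally,
$$\Lambda=\{\lambda\in\mathbb R^m:\lambda\geqq0,\ \|\lambda\|=1\},\qquad \rho(N)=\sqrt{2\log N},\qquad\rho(0)=0.$$

## 2 Preliminaries on noisy lists

Dividing $f_i$ by $\sigma_i$ does not affect dominance, so we take $\sigma_i=1$. Thus $\lambda^\top F$ stands for $\sum_i\lambda_if_i/\sigma_i$ in the original units. Let $B=\max_{\mathcal F}\|F\|_\infty$.

**Definition 1 (Sampling method)** A sampling method consists of a filtration $(\mathcal G_k)$, points $x^k\in\mathcal F$ and values $y^k=F(x^k)+\xi^k$, $k\ge1$. Here $x^k$ is $\mathcal G_{k-1}$-measurable, and $\xi^k$ is a standard normal vector that is $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$.

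The method may be randomized, may evaluate a point repeatedly, and may even know $F$.

**Definition 2 (List and weights)** The list after $N$ evaluations is
$$L_N=\{k\le N:\ \text{no } y^j \text{ with } j\le N \text{ dominates } y^k\}.$$
The weight of the $k$-th evaluation is $\lambda^k=-y^k/\|y^k\|$.

A random set of indices $\mathcal P$ is *predictable* if $\{k\in\mathcal P\}\in\mathcal G_{k-1}$ for all $k$. For a Borel set $C\subseteq\mathcal F$, let $N_{\mathcal P}(C)$ count the $k\le N$ with $k\in\mathcal P$ and $x^k\in C$. We write $N(C)$ when $\mathcal P$ contains all indices. The *oscillation* of $C$ is $\sup_{x,x'\in C}\|F(x)-F(x')\|_\infty$. We only ever use countably many sets $C$, so exceptional null sets can be discarded at once.

**Lemma 1** *Let $\mathcal P$ be predictable and let $C$ have oscillation at most $\varepsilon$. Almost surely on the event $N_{\mathcal P}(C)\to\infty$, the following hold with uniform error terms:*

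*(i) $\|y^k-F(x^k)\|\le\rho(N_{\mathcal P}(C))+o(1)$ for all $k$ counted by $N_{\mathcal P}(C)$;*

*(ii) $\|(F(x)+\varepsilon\mathbf 1-y)_+\|\ge\rho(N_{\mathcal P}(C))-o(1)$ for all $x\in C$ and all $y$ dominated by no $y^j$ with $j\in\mathcal P$, $j\le N$.*

**Proof.** The counted indices are chosen predictably, so by optional skipping their noise vectors are i.i.d. (If there are finitely many, complete the sequence with independent copies.) Apply Proposition 1 of the Appendix to this sequence. Its first part gives (i). By its second part, if (ii) failed, some counted $j$ would satisfy
$$\xi^j<-(F(x)+\varepsilon\mathbf 1-y)_+\leqq y-F(x^j),$$
that is, $y^j<y$. $\square$

The next lemma says that a listed point nearly minimizes its own weighted sum, corrected by a bonus for frequently sampled regions.

**Lemma 2** *Almost surely, uniformly in $k\in L_N$,*
$$\|y^k\|=\rho(N)+O(1),\qquad\|y^k_-\|=\rho(N)+O(1),\qquad \operatorname{dist}(\lambda^k,\Lambda)\to0,\tag{3}$$
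*where for large $N$ the constants depend only on $B$ and $m$. Moreover, let $N(C),N(C')\to\infty$ and let $C'$ have oscillation at most $\varepsilon$. Then, uniformly over $x\in C'$ and $k\in L_N$ with $x^k\in C$,*
$$(\lambda^k)^\top F(x^k)-\rho(N(C))\le(\lambda^k)^\top F(x)-\rho(N(C'))+\sqrt m\,\varepsilon+o(1).\tag{4}$$

**Proof.** Lemma 1, applied to $\mathcal F$ with $\varepsilon=2B$, gives
$$\rho(N)-3B\sqrt m-o(1)\le\|y^k_-\|\le\|y^k\|\le\rho(N)+B\sqrt m+o(1).$$
This proves (3). Hence $\|a-y^k\|=\|y^k\|+(\lambda^k)^\top a+o(1)$ for bounded $a$. Insert this expansion in Lemma 1(i) for $C$ and in Lemma 1(ii) for $C'$, using $\|a-y^k\|\ge\|(a-y^k)_+\|$, and subtract. $\square$

We also need to bound the number of values that ever enter the list. The ratio $\kappa=\varphi/\Phi$ is decreasing and satisfies $t_-\le\kappa(t)\le1+t_-$. Define
$$\nu(dy)=\prod_{i=1}^m\kappa(y_i-B)\,dy.$$

**Lemma 3** *Let $\mathcal P$ be predictable and $A\subseteq\mathbb R^m$ be Borel. Let $M(A)$ count the $k\in\mathcal P$ such that $y^k\in A$ and no $y^j$ with $j\in\mathcal P$, $j<k$, dominates $y^k$. If $q\ge2\nu(A)$ is a positive integer, then*
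$$\mathbb P(M(A)\ge rq)\le2^{-r},\qquad r=1,2,\dots$$

**Proof.** Let $U_k$ be the union of the sets $y^j+\mathbb R^m_+$ over $j\in\mathcal P$, $j\le k$. Given $\mathcal G_{k-1}$, the density of $y^k$ at $y$ is
$$\mathbb P(y^k\leqq y\mid\mathcal G_{k-1})\prod_i\kappa(y_i-f_i(x^k))\ \le\ \mathbb P(y^k\leqq y\mid\mathcal G_{k-1})\prod_i\kappa(y_i-B).$$
Integration over $A\setminus U_{k-1}$ gives
$$\mathbb P(k\in\mathcal P,\ y^k\in A\setminus U_{k-1}\mid\mathcal G_{k-1})\le\mathbb E\big[\nu(A\cap (U_k\setminus U_{k-1}))\mid\mathcal G_{k-1}\big].$$
The sets $U_k\setminus U_{k-1}$ are disjoint, and ties have probability zero. So after any stopping time, the conditional expectation of the remaining count is at most $\nu(A)$. By Markov's inequality, the remaining count reaches $q$ with conditional probability at most $1/2$. Apply this at the times when the count reaches $0,q,2q,\dots$ $\square$

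## 3 Size and weights of the list

**Definition 3 (Limit law of the weights)** We denote by $\omega$ the law of $(\sqrt{w_1},\dots,\sqrt{w_m})$, where $w$ is uniform on the simplex $\{w\geqq0:|w|=1\}$.

With respect to surface measure on $\Lambda$, the density of $\omega$ is proportional to $\lambda_1\cdots\lambda_m$.

As in the i.i.d. theory [1, 9], we pass to exponential coordinates and confine the list to a thin band. Put
$$T=\lfloor\log N\rfloor,\quad K=(m+2)\log T,\quad K_0=3\log\log T,\quad W=\lceil T^{1/10}\rceil,\quad Z=[T^{2/5},\infty)^m.$$
Let $\zeta(y)=(-\log\Phi(y_i))_{i\le m}$. We call the $z^k=\zeta(y^k)$ with $k\le N$ *sample points*, and those with $k\in L_N$ *list points*. The map $\zeta$ reverses the order, so the list points are the maximal sample points.

We have $-\log\Phi(t)=t_-^2/2+O(\log(2+t_-))$. Hence, by Lemma 1(i) and (3), all sample points eventually lie in $[0,2T]^m$, and uniformly in $k\in L_N$,
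$$|z^k|=T+O(\sqrt T),\qquad\lambda^k_i=\sqrt{z^k_i/T}+o(1).\tag{5}$$

**Lemma 4** *Almost surely, only $o(T^{m-1})$ list points lie outside $Z$.*

**Proof.** By (3), the corresponding values eventually belong to the deterministic set
$$A_T=\{y:\ \sqrt{2T}-c\le\|y_-\|\le\sqrt{2T}+c,\ \ \min_i(y_i)_-\le2T^{1/5}\},$$
where $c=c(B,m)$. The map $y\mapsto\zeta(y-B\mathbf 1)$ sends $\nu$ to Lebesgue measure on the positive orthant. On the image of $A_T$ we have $|z|=T+O(\sqrt T)$ and $\min_iz_i=O(T^{2/5})$. Thus
$$\nu(A_T)=O(T^{m-2}\,T^{1/2}\,T^{2/5})=O(T^{m-11/10}).$$
Lemma 3 with $r=\lceil2\log_2T\rceil$ and the Borel–Cantelli lemma give $M(A_T)=O(T^{m-11/10}\log T)$. $\square$

To handle adaptivity we use the soft local times of Popov and Teixeira [11, Section 4], in the following form. Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^m\times(0,\infty)$, and let $g$ be a probability density on $\mathbb R^m$. Let $E$ be the least $a$ such that some $(z,t)\in\Pi$ satisfies $t\le ag(z)$. Then this point is almost surely unique, its component $z$ has density $g$, and $E$ is standard exponential and independent of $z$. The other points $(z',t')$, moved to $(z',t'-Eg(z'))$, form a Poisson process of unit intensity independent of $(z,E)$.

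We apply this repeatedly. At step $k$, we draw $x^k$ from its conditional law given the earlier points and values, using independent randomness. We then take for $g$ the conditional density of $z^k$ on the positive orthant,
$$g_k(z)=\exp\big(-|z|+\zeta^{-1}(z)^\top F(x^k)-\tfrac12\|F(x^k)\|^2\big).$$
This reproduces the law of the whole sequence $(x^k,y^k)$. It also yields i.i.d. exponential variables $E_k$ such that, for every $N$,
$$\{z^1,\dots,z^N\}=\{z>0:\ (z,t)\in\Pi\text{ for some }t\le e^{\ell(z)-|z|}\},\tag{6}$$
where
$$\ell(z)=\log\sum_{k\le N}E_k\exp\big(\zeta^{-1}(z)^\top F(x^k)-\tfrac12\|F(x^k)\|^2\big).$$

The problem and the method enter (6) only through $\ell$, and $\ell$ is necessarily almost flat. Indeed, for $z\in Z$ and large $T$, the components of $y=\zeta^{-1}(z)$ are at most $-T^{1/5}$, and $dy_i/dz_i=-1/\kappa(y_i)$. Since also $\sum_{k\le N}E_k\sim N$, we obtain
$$\|\nabla\ell\|_\infty\le BT^{-1/5}\ \text{ on }Z,\qquad \ell=T+O(\sqrt T)\ \text{ on }Z\cap[0,2T]^m.\tag{7}$$
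In particular, for large $T$, all partial derivatives of $s(z)=|z|-\ell(z)$ lie in $[1/2,2]$ on $Z$.

**Lemma 5** *Almost surely, for large $N$:*

*(i) every list point $z\in Z$ satisfies $-K_0\le s(z)\le K$;*

*(ii) if $z\in Z$, $s(z)\ge-K$ and $z'\geqq z$ is a sample point, then $z'\leqq z+4K\mathbf 1$.*

**Proof.** The probability that $\Pi$ meets $[0,2T]^m\times(0,e^{-K}]$ is $O(T^{-2})$. So by (6), eventually every sample point has $s\le K$. In (ii) this gives $|z'-z|\le2(s(z')-s(z))\le4K$.

Next, except with probability $O(T^me^{-(\log T)^2})$, every unit lattice cube in $[0,2T+2]^m$ carries a point of $\Pi$ with $t\le(\log T)^2$. These probabilities are summable in $T$. Suppose that a sample point $z\in Z$ has $s(z)<-K_0$. On the cube $\lfloor z\rfloor+[1,2]^m$ we have
$$e^{-s}\ge e^{-4m}(\log T)^3\ge(\log T)^2.$$
This cube therefore contains a sample point larger than $z$, and $z$ is not a list point. $\square$

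The function $\ell$ depends on $\Pi$ in an uncontrolled way. We therefore count maximal points simultaneously for all constant levels in a grid.

A *column* is a set $Q\times\mathbb R$ with $Q=\hat z+[0,W)^{m-1}$ and $\hat z\in W\mathbb Z^{m-1}$. For real $b,b'$, let $J(Q,b,b')$ count the points $(z,t)\in\Pi$ such that

- $z\in Q\times\mathbb R$, $\ -K_0-1\le|z|-b\le K$, and $t\le e^{b-|z|}$;
- no other $(z',t')\in\Pi$ satisfies $z\leqq z'\leqq z+4K\mathbf 1$ and $t'\le e^{b'-|z'|}$.

Fix $\eta\in(0,1/2]$. Proposition 2 of the Appendix shows that, almost surely,
$$J(Q,b,b')=(e^{b-b'}+o(1))\,W^{m-1},\tag{8}$$
uniformly over the $Q$ meeting $[0,2T]^{m-1}$ and the $b,b'\in\eta\mathbb Z\cap[0,2T]$ that differ by at most $1$.

**Theorem 1** *For every continuous $F$ and every sampling method, almost surely*
$$\#L_N\sim\frac{(\log N)^{m-1}}{(m-1)!},$$
*and the empirical distribution of the weights $\lambda^k$, $k\in L_N$, converges weakly to $\omega$.*

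**Proof.** Call a column *active* if it contains a point $z^*\in Z\cap[0,2T]^m$ with $-K\le s(z^*)\le K$. By Lemma 5, every list point in $Z$ lies in an active column. For such a column, let
$$D=\{z\in Z:\|z-z^*\|_\infty\le10mW\}.$$
By (7), $\ell$ varies on $D$ by $O(WT^{-1/5})=o(1)$. So there is $a\in\eta\mathbb Z$, with $a=T+O(\sqrt T)$, such that $a\le\ell\le a+2\eta$ on $D$.

*Upper bound.* Let $z\in Z$ be a list point in the column. The values $s(z)$ and $s(z^*)$ differ by at most $2K$, so $z_m$ and $z^*_m$ differ by at most $4K+4(m-1)W$. Hence the box $[z,z+4K\mathbf 1]$ lies in $D$. By (6) and Lemma 5(i), the point of $\Pi$ over $z$ satisfies the first condition for $J(Q,a+2\eta,a)$. A point violating the second condition would be a sample point above $z$. Thus the column contains at most $J(Q,a+2\eta,a)$ list points of $Z$.

*Lower bound.* Suppose in addition that $\hat z\geqq T^{2/5}\mathbf 1$ and $z_m^*\ge\sqrt T$. Let $(z,t)$ be counted by $J(Q,a,a+2\eta)$. Then $z_m$ and $z_m^*$ differ by at most $2K+1+(m-1)W$, so again $[z,z+4K\mathbf 1]\subseteq D$. By (6), $z$ is a sample point, and $s(z)\ge-K_0-2\ge-K$. By Lemma 5(ii), any other sample point $z'\geqq z$ would lie in this box. It would then have $t'\le e^{a+2\eta-|z'|}$, which is excluded. Thus the column contains at least $J(Q,a,a+2\eta)$ list points.

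*Summation.* By (7), an active column has $\hat z\geqq0$ and $|\hat z|\le T+T^{3/4}$. Conversely, let $\hat z\geqq T^{2/5}\mathbf 1$ and $|\hat z|\le T-T^{3/4}$. Then $s(\hat z,\cdot)$ changes sign on $[\sqrt T,2T]$, so both bounds apply. After division by $T$, both families of bases fill the simplex
$$\Delta=\{w\in\mathbb R^{m-1}_+:|w|\le1\}$$
up to volume $o(1)$. By (5), the list points of a column satisfy $z/T=(\hat z/T,\,1-|\hat z|/T)+o(1)$.

Let $\chi\ge0$ be continuous on $\mathbb R^m$ and put $I=\int_\Delta\chi(w,1-|w|)\,dw$. By (8) and Lemma 4, all limit points of
$$T^{1-m}\sum_{k\in L_N}\chi(z^k/T)$$
lie in $[e^{-2\eta}I,e^{2\eta}I]$. Let $\eta\to0$ along a sequence. Since $\Delta$ has volume $1/(m-1)!$, both assertions follow, the second by (5). $\square$

## 4 The list as a weighted-sum method

We now turn to the noise-free values.

**Definition 4 (Well-sampled point)** A point $x\in\mathcal F$ is well sampled if every neighbourhood $C$ of $x$ in $\mathcal F$ satisfies $N(C)\ge Ne^{-o(\sqrt{\log N})}$, or equivalently $\rho(N)-\rho(N(C))\to0$.

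For example, all points are almost surely well sampled if the method spends a fixed positive fraction of its evaluations on independent uniform points, whatever it does with the others.

The function $\lambda\mapsto\min_{\mathcal F}\lambda^\top F$ is concave and positively homogeneous, so it is differentiable at $\omega$-almost every $\lambda$. Every minimizer of $\lambda^\top y$ over $y\in F(\mathcal F)$ is a supergradient. Hence the minimizer is unique for $\omega$-almost every $\lambda$, and we denote it by $y^*(\lambda)$.

Let $\pi_N$ be the empirical distribution of the pairs $(\lambda^k,F(x^k))$, $k\in L_N$. These measures live on a fixed compact set.

**Theorem 2** *Suppose that, almost surely, every point of $\mathcal F$ is well sampled. Then, almost surely:*

*(i) every limit point of a sequence $x^{k(N)}$ with $k(N)\in L_N$ minimizes $\lambda^\top F$ over $\mathcal F$ for some $\lambda\in\Lambda$;*

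*(ii) the empirical distribution of the values $F(x^k)$, $k\in L_N$, converges weakly to the law of $y^*(\lambda)$, where $\lambda$ has law $\omega$.*

**Proof.** Let $(\lambda^{k(N)},x^{k(N)})\to(\lambda,\bar x)$ along a subsequence. By (3), $\lambda\in\Lambda$. Given $x\in\mathcal F$, apply (4) with $C=\mathcal F$ and with $C'$ a small neighbourhood of $x$ from a countable base. The terms in $\rho$ cancel in the limit. Letting $\varepsilon\to0$ gives $\lambda^\top F(\bar x)\le\lambda^\top F(x)$, which proves (i).

Consequently, any weak limit point of $\pi_N$ is supported on pairs $(\lambda,y)$ in which $y$ minimizes $\lambda^\top y$ over $F(\mathcal F)$. By Theorem 1 its first marginal is $\omega$. It is therefore the law of $(\lambda,y^*(\lambda))$. $\square$

**Remark 1** Take uniform sampling and $\sigma_1=\sigma_2>0$. For $F(x)=(x^2,(1-x)^2)$ on $[0,1]$, the listed points have limiting distribution function $x^2/(x^2+(1-x)^2)$. For $F(x)=(\cos x,\sin x)$ on $[0,\pi/2]$, every point is Pareto optimal, but the list contracts to the two endpoints, with half of its entries at each. The distance of the noise-free values from the true front is zero throughout, so a generational distance does not detect this loss.

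Without an assumption on the sampling, the bonus in (4) acts as a Kantorovich potential. We use the following fact [12, Theorem 5.10]. A compactly supported probability measure minimizes $\int\lambda^\top y$ among the measures with the same marginals if all finite families $(\bar\lambda^i,\bar y^i)_{i\le p}$ in its support satisfy
$$\sum_{i=1}^p(\bar\lambda^i)^\top\bar y^i\le\sum_{i=1}^p(\bar\lambda^i)^\top\bar y^{i+1},\qquad\bar y^{p+1}=\bar y^1.\tag{9}$$

**Theorem 3** *(i) For every sampling method, almost surely, each weak limit point of $\pi_N$ is an optimal transport plan, for the cost $\lambda^\top y$, between $\omega$ and its second marginal.*

*(ii) Let $a^1,\dots,a^p\in\mathcal F$ have distinct values $F(a^i)$, and let $\mu_1,\dots,\mu_p>0$ sum to one. There is a method, depending on these data, that samples only the $a^i$ and has the following properties almost surely. Each $a^i$ is sampled at least $Ne^{-O(\sqrt{\log N})}$ times, and the fraction of the list located at $a^i$ tends to $\mu_i$.*

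**Proof.** (i) The first marginal is $\omega$ by Theorem 1. Take $p$ points of the support. Along the subsequence defining the limit, they are limits of pairs $(\lambda^{k_i},F(x^{k_i}))$ with $k_i=k_i(N)\in L_N$.

Partition $\mathcal F$ into finitely many Borel sets of oscillation at most $\varepsilon$. Along a further subsequence, each $x^{k_i}$ stays in one cell $C_i$. By (3), $k_i\to\infty$, so $N(C_i)\to\infty$. Apply (4) with $C=C_i$, $C'=C_{i+1}$ and $x=x^{k_{i+1}}$, and sum around the cycle. The terms in $\rho$ cancel, and letting $\varepsilon\to0$ gives (9).

(ii) Consider the concave function
$$\psi\mapsto\int\min_i\big(\lambda^\top F(a^i)+\psi_i\big)\,d\omega-\sum_i\mu_i\psi_i.$$
It is invariant under adding a constant to all $\psi_i$, and it tends to $-\infty$ at infinity on $\{\min_i\psi_i=0\}$. Let $\psi$ be a maximizer in this set. Ties in the minimum are $\omega$-null, so the function is differentiable. Its gradient vanishes at $\psi$, which means that the index $i$ attains the minimum on a set of $\omega$-measure $\mu_i$.

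Choose the $x^k$ independently, with $\mathbb P(x^k=a^i)$ proportional to $e^{-\psi_i\rho(k)}$. These factors are slowly varying in $k$, and their sum lies in $[1,p]$. The strong law for independent indicators therefore gives
$$\log N(\{a^i\})=\log N-\psi_i\rho(N)+O(1).$$
Hence $\rho(N(\{a^i\}))=\rho(N)-\psi_i+o(1)$. By (4) for singletons, if $(\lambda,a^i)$ is a limit of listed pairs, then $i$ minimizes $\lambda^\top F(a^i)+\psi_i$. Theorem 1 concludes the proof. $\square$

Thus sampling imbalances of order $e^{c\sqrt{\log N}}$, which Definition 4 just excludes, can keep any prescribed points with distinct values in the list, even dominated ones.

## 5 Convergence analysis of MOIF$_{\rm front}$

We now consider Algorithm 7 of [3] with noisy values and cyclic selection. Its list is a queue of triples $(x,y,h)$, where $y$ is the value observed when the triple was created. Let $S(x,h)=\{x\pm he_i:i\le n\}$ be the coordinate stencil.

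> **Algorithm 1** MOIF$_{\rm front}$ with noisy values and cyclic selection
>
> **Data:** $\gamma,\delta,\tau\in(0,1)$ and $r_0\ge1$ feasible points with positive stepsizes. Evaluate them and delete the dominated triples. Then repeat:
>
> 1. Select the first triple $(x,y,h)$ and move it to the end of the queue.
> 2. Evaluate $\tilde F$ on $S(x,h)\cap\mathcal F$, append the results with stepsize $h$, and delete the dominated triples. If a new triple survives, go to 1.
> 3. If a linesearch is called for, with direction $v$ and slope $\theta<0$, try $\alpha=h,2h,4h,\dots$ as long as $x+\alpha v\in\mathcal F$ and $\tilde F(x+\alpha v)\leqq y+\gamma\alpha\theta\mathbf 1$. If some trial passes and the last such $\alpha$ satisfies $-\alpha\theta>\tau h$, append that point with its observed value and stepsize $\alpha$, delete the dominated triples, and go to 1.
> 4. Replace the stepsize of the selected triple by $\delta h$.

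In [3], $v$ and $\theta$ come from a linear program built on the stencil values. Whether the linesearch is run depends on $\theta$ and on the purity coefficient $c_p\in[0,1]$. We use only three facts about it, none of which depends on the scaling of the objectives:

- it is preceded by at least one stencil evaluation in the same iteration;
- $v\ne0$ and $x+v\in\mathcal F$;
- the value of a passing trial dominates $y$.

For $c_p=0$ there is no linesearch, and the algorithm is coordinate DMS. Between iterations its list is then $L_N$, so Theorem 1 applies directly. In general some linesearch values are discarded, and we work with the predictable set $\mathcal P$ of stencil evaluations.

Between iterations, every stencil value is listed or dominated by a listed value. Hence no listed value is dominated by a stencil value. Call an evaluation *promising* if no earlier stencil value dominates it. Surviving stencil points and passing trials are promising. Let $P_N$ and $R_N$ count the stencil evaluations and the promising evaluations among the first $N$.

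**Lemma 6** *Almost surely, $R_N\le N^{o(1)}$. Moreover, for large $N$, we have $P_N\ge N/3$ and the list has at most $(\log N)^{m+1}$ triples.*

**Proof.** Each iteration is finite. An iteration without stencil evaluations reduces a stepsize, and sufficiently small stencils meet $\mathcal F$. So $P_N\to\infty$. Each linesearch has at most one failing evaluation, whence
$$N\le r_0+2P_N+R_N.\tag{10}$$
By Lemma 1(ii), every sufficiently late promising evaluation $k$ satisfies $\|\xi^k\|\ge\rho(P_{k-1})-c$, where $c=c(B,m)$. Given $\mathcal G_{k-1}$, this inequality has probability $P_{k-1}^{-1+o(1)}$. Lévy's conditional Borel–Cantelli lemma gives
$$R_N\le O(1)+2\sum_{k\le N,\ P_{k-1}\ge1}P_{k-1}^{-1+o(1)}.$$
Thus $R_N=o(N)$, and (10) yields $P_N\ge N/3$. Substituting this back gives $R_N\le N^{o(1)}$.

An insertion in step 3 deletes the selected triple. So the size of the list is at most $r_0$ plus the number of promising stencil evaluations. By Lemma 1(i), their values eventually lie in the ball $\{\|y\|\le2\sqrt T\}$, whose $\nu$-measure is $O(T^m)$. Lemma 3 with $r=\lceil2\log_2T\rceil$ and the Borel–Cantelli lemma bound their number by $O(T^m\log T)$. $\square$

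**Theorem 4** *Let $F$ be continuous, and run Algorithm 1 indefinitely under (2), with any purity coefficient. Almost surely:*

*(i) the sets of listed points converge in Hausdorff distance to a nonempty compact set $X_\infty$ of upper box dimension zero;*

*(ii) every $x\in X_\infty$ minimizes $\lambda^\top F$ over $X_\infty$ for some $\lambda\in\Lambda$.*

**Proof.** Divide the run into *sweeps*. A sweep ends when every triple present at its start has been selected or deleted. No triple is selected twice in one sweep, or in the sweep that creates it. Let $N_j$ be the number of evaluations at the end of sweep $j$.

Apart from passing trials, an iteration uses at most $2n+1$ evaluations. Lemma 6 gives $N_j\le O(j(\log N_j)^{m+1})+N_j^{o(1)}$, and therefore
$$N_j=O(j(\log j)^{m+1}),\qquad R_{N_j}=o(j).\tag{11}$$

A sweep without promising evaluations multiplies all stepsizes by $\delta$. In a sweep with $b$ promising evaluations, every stepsize stored or tried is at most $2^b$ times the largest one at its start. By (11), all stepsizes in sweep $j$ are at most $\delta^{j-o(j)}$. Recall that $\|v\|\le\operatorname{diam}\mathcal F$. So, for large $j$, every point evaluated in sweep $j$ is within $\delta^{j/2}$ of the point selected in that iteration. Put $d_j=\sum_{i\ge j}\delta^{i/2}$.

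*Point (i).* Take the list at any iteration of a late sweep $j$. Every point listed later descends from one of its points, through at most one move per sweep, and so lies within $d_j$ of this list.

Let $X_\infty$ be the set of all subsequential limits of listed points as the iteration number tends to infinity. It is nonempty and compact, and it lies within $d_j$ of every list of sweep $j$. Conversely, by compactness, the lists eventually lie in any neighbourhood of $X_\infty$. This proves Hausdorff convergence. Moreover, $X_\infty$ is covered by $O((\log j)^{m+1})$ balls of radius $d_j=O(\delta^{j/2})$, so its upper box dimension is zero.

*Point (ii).* Let $x'\in X_\infty$ and let $C'$ be a neighbourhood of $x'$. At the end of sweep $j$, some listed point is within $d_{j+1}$ of $x'$. It was either selected in sweep $j$ or generated from a point selected in that sweep. For large $j$, the selected point has a feasible stencil point, and this stencil point lies in $C'$. So $C'$ receives a stencil evaluation in every late sweep. By (11),
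$$N_{\mathcal P}(C')\ge N/(\log N)^{m+2}$$
for large $N$, and hence $\rho(N)-\rho(N_{\mathcal P}(C'))\to0$.

Now repeat the proof of Lemma 2, using Lemma 1(i) for all evaluations and Lemma 1(ii) for those in $\mathcal P$. Since $P_N\ge N/3$, the listed triples satisfy (3). They also satisfy (4), with $C=\mathcal F$ and with $N_{\mathcal P}(C')$ in place of $N(C')$.

Given $x\in X_\infty$, choose listed points tending to $x$ whose weights tend to some $\lambda\in\Lambda$. Passing to the limit in (4) and shrinking $C'$ gives $\lambda^\top F(x)\le\lambda^\top F(x')$ for every $x'\in X_\infty$. $\square$

**Remark 2** By (ii), no convex combination of values in $F(X_\infty)$ is smaller in every component than a value in $F(X_\infty)$. If $F$ is continuously differentiable, as in [3], then $F(X_\infty)$ also has box dimension zero, so it contains no arc of the front.

## 6 Concluding remarks

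Under Gaussian noise of fixed variance, neither the problem nor the search strategy affects the leading order of the number of nondominated observations, or the limit law of their directions. The strategy only decides which points are matched to these directions. When it samples the whole box well, the match is that of the weighted-sum method.

The results are asymptotic. They describe the regime in which $\sigma_i\sqrt{2\log N}$ is large compared with the range of $f_i$. For objectives of unit size and $20{,}000$ evaluations, this quantity ranges from about $0.045$ to $2$ over the noise levels of [3], and we make no quantitative claim about those finite runs. Theorem 4 is proved for cyclic selection only. The selection by largest gap used in the experiments of [3] remains to be analyzed.

## 7 Appendix: technical results

The first result is a form of the classical fact that a Gaussian sample fills a ball [10].

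**Proposition 1** *Let $\xi^1,\xi^2,\dots$ be i.i.d. standard normal vectors in $\mathbb R^m$, and let $\epsilon_N=(m+3)\log\log N/\sqrt{\log N}$. Almost surely, for large $N$:*

*(i) $\|\xi^k\|\le\rho(N)+\epsilon_N$ for all $k\le N$;*

*(ii) for every $a$ with $\|a\|\le\rho(N)-\epsilon_N$, there is $k\le N$ with $\xi^k<a$.*

**Proof.** (i) We have $\mathbb P(\|\xi^k\|>r)=O(r^me^{-r^2/2})$ for $r\ge1$. At $r=\rho(k)+\epsilon_k$ this is $O(k^{-1}(\log k)^{-2})$, which is summable. The claim follows because $\rho(k)+\epsilon_k$ is eventually increasing and unbounded.

(ii) Tile $\mathbb R^m$ by cubes of side $1/\rho(N)$. For each $a$ there is a cube whose points are all smaller than $a$ and within $2\sqrt m/\rho(N)\le\epsilon_N/2$ of it. This cube lies in the ball of radius $\rho(N)-\epsilon_N/2$. Its Gaussian measure is therefore at least
$$c\,N^{-1}(\log N)^{(m+3)/\sqrt2-m/2}\ge c\,(\log N)^2/N,$$
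where $c=c(m)>0$. The ball contains $O((\log N)^m)$ cubes. The probability that one of them is empty is $O((\log N)^me^{-c(\log N)^2})$, which is summable. $\square$

**Proposition 2** *For every fixed $\eta\in(0,1/2]$, estimate (8) holds almost surely as $T\to\infty$, with the stated uniformity.*

**Proof.** Put $c_K=(1-e^{-4K})^m$. The region excluded by the second condition in the definition of $J$ has measure $c_Ke^{b'-|z|}$. By the Mecke formula,
$$\mathbb E J=W^{m-1}\int_{-K_0-1}^{K}e^{-r}\exp(-c_Ke^{b'-b}e^{-r})\,dr=(e^{b-b'}+o(1))\,W^{m-1},$$
uniformly when $b$ and $b'$ differ by at most $1$.

Split $Q$ into unit cubes, indexed by their corners $i\in\mathbb Z^{m-1}$, and write $J=\sum_iJ_i$ accordingly. Each $J_i$ is bounded by a Poisson variable of mean at most $e^{K_0+1}=e(\log T)^3$. It is independent of the family of all $J_{i'}$ with $\|i-i'\|_\infty>4K+1$.

Fix a positive integer $p$ and expand $\mathbb E(J-\mathbb EJ)^{2p}$ in the centred variables $J_i-\mathbb EJ_i$. A term vanishes unless each of its $2p$ indices is within $4K+1$ of another one. In that case the indices form at most $p$ clusters, so there are $W^{(m-1)p}(\log T)^{O(1)}$ such terms. By Hölder's inequality, each is $O((\log T)^{6p})$ in absolute value.

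By Markov's inequality, the probability that $J$ differs from its mean by more than $W^{m-1}/\log T$ is therefore at most
$$W^{-(m-1)p}(\log T)^{O(1)}\le T^{-p/10}(\log T)^{O(1)}.$$
There are $O(T^m)$ triples $(Q,b,b')$. Take $p=10(m+2)$ and apply the Borel–Cantelli lemma in $T$. $\square$

## References

[1] Z.-D. Bai, L. Devroye, H.-K. Hwang, T.-H. Tsai. Maxima in hypercubes. *Random Structures Algorithms* 27 (2005), 290–309.

[2] O. Barndorff-Nielsen, M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* 11 (1966), 249–269.

[3] G. Cocchi, G. Liuzzi, A. Papini, M. Sciandrone. An implicit filtering algorithm for derivative-free multiobjective optimization with box constraints. *Comput. Optim. Appl.* 69 (2018), 267–296.

[4] A. L. Custódio, J. F. A. Madeira, A. I. F. Vaz, L. N. Vicente. Direct multisearch for multiobjective optimization. *SIAM J. Optim.* 21 (2011), 1109–1140.

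[5] V. Damerow, C. Sohler. Extreme points under random noise. In *Algorithms – ESA 2004*, LNCS 3221, Springer, 2004.

[6] L. Devroye, A. Krzyżak. Random search under additive noise. In *Modeling Uncertainty*, Kluwer, 2002.

[7] M. Dinot, B. Doerr, U. Hennebelle, S. Will. Runtime analyses of multi-objective evolutionary algorithms in the presence of noise. *IJCAI* 2023; arXiv:2305.10259.

[8] J. E. Fieldsend, R. M. Everson. The rolling tide evolutionary algorithm: a multiobjective optimizer for noisy optimization problems. *IEEE Trans. Evol. Comput.* 19 (2015), 103–117.

[9] J. A. Fill, D. Q. Naiman. The Pareto record frontier. *Electron. J. Probab.* 25 (2020); arXiv:1901.05620.

[10] J. Geffroy. Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publ. Inst. Statist. Univ. Paris* 10 (1961), 213–228.

[11] S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17 (2015), 2545–2593.

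[12] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
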